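\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Statistical Matching via Mixtures of Schr\"odinger Bridges:\\
Exact Gain and Minimax-Optimal Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical matching builds a joint law for $(X,Y,Z)$ from one file on $(X,Y)$ and another on $(X,Z)$. Koo, Lim and Sohn proposed a Schr\"odinger bridge for this task and bounded from below its information gain over conditional independence. Their bound needs a square-integrable cost and a regularization parameter suited to the unknown joint law, and they left assumption-free tuning open. We assume only an integrable nonnegative cost. We compute the gain exactly and show that their sufficient condition for improvement is also necessary. We then show that the best gain over all regularization parameters can be nearly attained from $m$ complete records. If that gain is at most $B$, an explicit mixture of bridges preserves both marginals and falls short of it by at most $\log(1+(m+1)B)/(m+1)$ in expectation, whatever the cost, dimension and population. This bound is minimax optimal up to a universal factor for all $m$ and $B$, and its leading constant is exact both as $(m+1)B\to\infty$ and as $(m+1)B\to0$. Mixing is essential: at every sample size, selecting a single regularization parameter is no better in the worst case than ignoring the records.
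\end{abstract}

\section{Introduction}

Variables that an analyst wants to study together are often recorded in different surveys, on different units. Statistical matching joins such files through the covariates they share \citep{rubin,dorazio}. A recipient file $D^A$ is drawn from $P_{X,Y}$ and a donor file $D^B$ from $P_{X,Z}$, where both laws are marginals of an unknown population $P$. The files do not identify $P$. The usual default is the conditional independence assumption (CIA), which replaces $P$ by $P_\rho=P_XP_{Y|X}P_{Z|X}$ and so discards all association between $Y$ and $Z$ that is not carried by $X$.

\citet{kls} tilt $P_\rho$ by $e^{-c/\lambda}$, for a cost $c\ge0$ and a parameter $\lambda>0$, and project the result onto the laws with the observed marginals. Their main guarantee (Theorem~3.1 there) concerns the information gain $\Delta_Z$ of this bridge $Q^\star$ over the CIA. If $\E_{P_\rho}c^2<\infty$, then
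\begin{equation}\label{eq:kls}
\Delta_Z(Q^\star)\ge\frac{\delta_c}{\lambda}-\frac{C}{\lambda^2}+C_\lambda,
\end{equation}
where $\delta_c=\E_{P_\rho}c-\E_Pc$, $C=\frac12\E_{P_\rho}c^2$ and $C_\lambda=\frac12(1-\E_{P_\rho}e^{-c/\lambda})^2$. Thus $\delta_c>0$ suffices for improvement at large $\lambda$. The bound can be very negative at the best $\lambda$, and the range of $\lambda$ in which it is positive depends on the unknown $P$. In practice they choose $\lambda$ by grid search on a small set of complete records. They name assumption-free tuning and non-Gaussian recovery as open problems.

This paper replaces \eqref{eq:kls} by a guarantee against the best bridge, for a procedure that does not know which bridge is best. The idea is to index the bridges by the conditional mutual information that they impose on $(Y,Z)$. As long as this quantity is below the best achievable gain, the true gain is at least the imposed information. The imposed information can be computed from the marginals, and a flat prior on it is minimax optimal.

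\paragraph{Contributions.}
First, Theorem~\ref{thm:exact} gives the exact gain under a first-moment condition. It strictly improves \eqref{eq:kls} and shows that $\delta_c>0$ is necessary as well as sufficient. Second, Theorem~\ref{thm:upper} shows that a mixture of bridges attains the best gain up to an explicit error that involves no tail, curvature or dimension constant. It also gives joint recovery without Gaussianity or knowledge of $\lambda$. Third, Theorem~\ref{thm:minimax} shows that this error is optimal, including its leading constant. These two theorems are our main results. Finally, we show that no such guarantee is possible by selecting one $\lambda$, or for the family spanned by two costs (Proposition~\ref{prop:limits}), and we extend the guarantee to estimated marginals when the cost is bounded (Proposition~\ref{prop:plugin}).

\section{The Bridge Path for Statistical Matching}

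\subsection{Bridge formulation}

All spaces are standard Borel. Let $\Pi$ be the set of laws with marginals $P_{X,Y}$ and $P_{X,Z}$, and write $\E_\rho=\E_{P_\rho}$. A \emph{design} consists of these two marginals and a cost $c(x,y,z)\ge0$ with $\E_\rho c<\infty$. As in the theory of \citet{kls}, the design is known, except in Section~\ref{sec:plugin}. Densities are taken with respect to $P_\rho$.

Put $t=1/\lambda$. The bridge $Q_t$ is the minimizer in
\[
F(t)=\min_{Q\in\Pi}\big\{t\,\E_Qc+\KL(Q\|P_\rho)\big\},
\]
with $Q_0=P_\rho$ and $F(0)=0$. Denote its density by $q_t$, and set
\[
\bar c(t)=\E_{Q_t}c,\qquad J(t)=\KL(Q_t\|P_\rho).
\]
Thus $J(t)$ is the mutual information of $Y$ and $Z$ given $X$ under $Q_t$. Let $\mathcal H$ be the space of sums $f(x,y)+g(x,z)$ with $f\in L^1(P_{X,Y})$ and $g\in L^1(P_{X,Z})$. The following facts are standard for two marginals \citep{csiszar,nutz}. We include a proof for the conditional setting.

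\begin{proposition}\label{prop:path}
\textup{(a)} For each $t\ge0$ the bridge exists and is unique. It is the only member of $\Pi$ with a density of the form $e^{h-tc}$, $h\in\mathcal H$. Writing $q_t=e^{h_t-tc}$,
\begin{equation}\label{eq:dual}
F(t)=\E_\rho h_t=\max_{h\in\mathcal H}\big\{\E_\rho h+1-\E_\rho e^{h-tc}\big\}.
\end{equation}
\textup{(b)} On $[0,\infty)$, $\bar c$ is continuous and nonincreasing, $J$ is continuous and nondecreasing, and $F(t)=\int_0^t\bar c(s)\,ds$. The map $t\mapsto q_t$ is continuous in $L^1(P_\rho)$.
\end{proposition}

By the last statement we may take $q_t(x,y,z)$ jointly measurable in $(t,x,y,z)$, with $q_0\equiv1$.

\subsection{A learning rule along the path}\label{sec:rule}

Let $W_1,\dots,W_m$, $m\ge0$, be independent complete records with law $P$. Fix a nonincreasing weight $w:[0,\infty)\to[0,1]$ with
\[
w(0)+\int_0^\infty w(s)\,ds=1.
\]
For a level $s\ge0$, let $\tau(s)$ be the least $t$ with $(m+1)J(t)=s$, and let $\tau(s)=0$ if there is no such $t$. Draw a level from the law with an atom of mass $w(0)$ at zero and density $w$ on $(0,\infty)$. Let $\pi$ be the resulting law of $\tau(s)$. Our estimator is
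\begin{equation}\label{eq:mixture}
\hat Q=\frac1{m+1}\sum_{k=0}^m\int Q_t\,\pi_k(dt),
\qquad
\pi_k(dt)\propto\prod_{i=1}^kq_t(W_i)\,\pi(dt).
\end{equation}
It is a mixture of bridges, so $\hat Q\in\Pi$. To complete a record, one draws $t$ from the average of the $\pi_k$ and then draws the missing variable from $Q_t(\cdot\,|\,x,y)$ or $Q_t(\cdot\,|\,x,z)$. The estimator is unchanged if the cost is multiplied by a positive constant.

\subsubsection{Comparison to existing methods}

Averaging successive posteriors as in \eqref{eq:mixture} is the progressive mixture rule \citep{barron,yang,catoni}. For $N$ candidates its excess risk is at most $\log N/(m+1)$, and this order is optimal for suitably chosen candidates \citep{lecue}. The bridge path is a continuum of candidates, its likelihood ratios can be unbounded, and it is in general not an exponential family. Our contribution to the upper bound is the prior, together with the fact that it works for every design. Related devices in sequential testing are grids spaced by divergence \citep{shin} and calibrators \citep{shafer}.

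Fitting $t$ to paired data is a one-parameter case of inverse entropic transport, where the standard estimator matches moments \citep{dupuy,galichon}. Finite-sample analyses include \citet{andrade}, \citet{peyre} and \citet{dong}. They aim to recover cost parameters, and their constants depend on the design. For example, the bounds of \citet{dong} involve the smallest entry of the plan, and their treatment of misspecification is asymptotic, on a compact parameter set. Proposition~\ref{prop:limits} shows that estimators returning a single bridge cannot have a vanishing design-free bound on the loss of gain.

\section{Theoretical properties}

Let $\mathcal P$ be the set of $P\in\Pi$ with $\KL(P\|P_\rho)<\infty$. This finiteness is implicit in the proof of \eqref{eq:kls}. For $P\in\mathcal P$ and any law $Q$, define the gain of $Q$ and the best gain of a bridge by
\[
\Delta_P(Q)=\KL(P\|P_\rho)-\KL(P\|Q)=\E_P\log q,
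\qquad
G(P)=\sup_{t\ge0}\Delta_P(Q_t),
\]
where $q$ is the density of the absolutely continuous part of $Q$. Note that $0\le G(P)\le\KL(P\|P_\rho)$. For $Q\in\Pi$, the chain rule identifies $\Delta_P(Q)$ with the recipient-side gain $\Delta_Z(Q)$ in \eqref{eq:kls}, and also with its donor-side counterpart. All proofs are in Appendix~\ref{app}.

\subsection{A necessary and sufficient condition for informative improvement}

Let $\phi(v)=e^{-v}-1+v$ and $\psi(t)=\min_{h\in\mathcal H}\E_\rho\,\phi(tc-h)$.

\begin{theorem}\label{thm:exact}
For every design and every $P\in\mathcal P$, the following hold.
\begin{enumerate}
\item[\textup{(a)}] For $t=1/\lambda>0$,
\begin{equation}\label{eq:exact}
\Delta_P(Q_t)=F(t)-t\,\E_Pc=t\delta_c-\psi(t).
\end{equation}
If $0<\E_\rho c^2<\infty$, then $\psi(1/\lambda)<C/\lambda^2-C_\lambda$ for every $\lambda>0$.
\item[\textup{(b)}] Some bridge strictly improves on the CIA if and only if $\delta_c>0$.
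\item[\textup{(c)}] Every number in $[0,G(P))$ is a value of $J$, and
\[
J(t)<G(P)\quad\Longrightarrow\quad\Delta_P(Q_t)\ge J(t).
\]
\end{enumerate}
\end{theorem}

Parts (a) and (b) come from duality. The first equality in \eqref{eq:exact} is the conditional form of the likelihood formula used in matching models \citep{dupuy,galichon}. The bound \eqref{eq:kls} results from restricting $h$ to constants and then expanding to second order. Part (c) is what makes tuning possible: its lower bound $J(t)$ is known, and its range of validity depends on $P$ only through $G(P)$.

\subsection{Attaining the best gain, and joint recovery}

Define
\[
r_m(B)=\frac{\log(1+(m+1)B)}{m+1}.
\]

\begin{theorem}\label{thm:upper}
For every design, $P\in\mathcal P$, $m\ge0$ and $0\le\gamma\le G(P)$,
\begin{equation}\label{eq:master}
\E\,\Delta_P(\hat Q)\ge\gamma-\frac1{m+1}\log\frac1{w((m+1)\gamma)}.
\end{equation}
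In particular:
\begin{enumerate}
\item[\textup{(a)}] Let $u=(m+1)B$ and $w=\mathbf 1_{[0,u]}/(1+u)$. If $G(P)\le B$, then
\[
\E\,\Delta_P(\hat Q)\ge G(P)-r_m(B).
\]
\item[\textup{(b)}] Let $w(s)=\frac{e}{e+1}\big[(s+e)\log^2(s+e)\big]^{-1}$, which requires no bound on $G(P)$. With $\ell=\log(e+(m+1)G(P))$,
\[
\E\,\Delta_P(\hat Q)\ge\max\Big\{G(P)-\frac{\ell+2\log\ell+1/3}{m+1},\ -\frac4{3(m+1)}\Big\}.
\]
\end{enumerate}
\end{theorem}

The second term in (b) limits the harm from a misleading cost, even when $\E_Pc=\infty$. The first term can be rewritten as
\begin{equation}\label{eq:recovery}
\E\,\KL(P\|\hat Q)\le\inf_{t\ge0}\KL(P\|Q_t)+\frac{\ell+2\log\ell+1/3}{m+1}.
\end{equation}
By Proposition~\ref{prop:path}, the infimum vanishes whenever $\log(dP/dP_\rho)+t^\star c\in\mathcal H$ for some $t^\star\ge0$. So one estimator recovers all such populations at rate $O(\log m/m)$ without knowing $t^\star$. They include both Gaussian cases in Theorem~3.2 of \citet{kls}, once the cost $\mp yz$ there is replaced by the equivalent $\frac12(y\mp z)^2$.

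\subsection{Minimax optimality}

Define the minimax regret
\begin{equation}\label{eq:minimax}
\mathfrak R_m(B)=\sup_{\text{designs}}\ \inf_{\check Q}\ \sup_{P\in\mathcal P:\,G(P)\le B}\E\big[G(P)-\Delta_P(\check Q)\big].
\end{equation}
The estimator $\check Q$ may depend on the design, on $B$ and on $W_1,\dots,W_m$. It need not be a mixture of bridges or belong to $\Pi$.

\begin{theorem}\label{thm:minimax}
There is a universal $\kappa>0$ such that, for all $m\ge0$ and $B>0$,
\[
\kappa\,r_m(B)\le\mathfrak R_m(B)\le r_m(B).
\]
Moreover $\mathfrak R_m(B)/r_m(B)\to1$, uniformly in $m$, as $(m+1)B\to\infty$ and as $(m+1)B\to0$. The bound with $\kappa$ and the first limit remain true when the spaces are finite, $0\le c\le1$, and $P$ is itself a bridge.
\end{theorem}

The CIA has worst-case regret $B$. Hence the regret can be made negligible relative to $B$ exactly when $(m+1)B\to\infty$, and the CIA is asymptotically minimax when $(m+1)B\to0$. Since the lower bound holds when $P$ is a bridge, the leading term of the recovery bound \eqref{eq:recovery} is sharp too.

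The difficulty in the lower bound is that the hard alternatives must lie on a single bridge path and carry little information. We use the marginal constraints on a long cycle, where the behavior at one rarely observed vertex determines the behavior at all others. This lets one path run through all $2^K$ parity functions of $K$ bits.

\begin{proposition}\label{prop:limits}
For every $m\ge0$ and $B>0$, the value of \eqref{eq:minimax} becomes exactly $B$ under either of the following changes.
\begin{enumerate}
\item[\textup{(a)}] The estimator must be a single bridge $Q_{\hat t}$, with $\hat t\in[0,\infty)$ chosen from the data. This holds even if $P$ is known to be a bridge.
\item[\textup{(b)}] The estimator is unrestricted, but a design has two costs and $G(P)$ is the best gain among the bridges for $t_1c_1+t_2c_2$, $t_1,t_2\ge0$.
\end{enumerate}
\end{proposition}

Complete records are a traditional way to relax the CIA \citep{singh,fosdick}. Part (a) says that using them to select $\lambda$, whether by validation, likelihood or moment matching, is not uniformly consistent over designs. Gaps between selecting and mixing are known in other problems, such as logistic regression \citep{hazan,foster} and misspecified prediction \citep{marsden}. Part (b) shows that Theorem~\ref{thm:upper} is not an instance of a general $d\log m/m$ bound for $d$ parameters.

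\subsection{Estimated marginals}\label{sec:plugin}

Let $\tilde P_{X,Y}$ and $\tilde P_{X,Z}$ be estimates with a common $X$-marginal, and let $\tilde P_\rho$ be their CIA law. We treat them as fixed, which amounts to conditioning on files $D^A,D^B$ that are independent of the complete records.

\begin{proposition}\label{prop:plugin}
Suppose that $0\le c\le1$, that each estimated marginal is within total variation distance $\varepsilon$ of the true one, and that $\KL(P\|\tilde P_\rho)<\infty$. Compute $\hat Q$ from the estimated marginals. Then \eqref{eq:master} holds with $\KL(P\|\tilde P_\rho)-\KL(P\|\hat Q)$ in place of $\Delta_P(\hat Q)$, for all
\[
0\le\gamma\le\sup_{t\ge0}\big\{t(\delta_c-8\varepsilon)-\psi(t)\big\}.
\]
\end{proposition}

Thus the gain over the plug-in CIA obeys the same bound, with $\delta_c$ reduced by $8\varepsilon$.

\section{Gaussian example}

The bounds can be compared in closed form on the Gaussian benchmark of \citet{kls}. There $X,Y,Z$ are standard normal, $\sigma_{XY}=\sigma_{XZ}=1/2$, $c=(y-z)^2/4$ and $m=50$. The partial correlation is $r=(4\sigma_{YZ}-1)/3$. For $r>0$, Proposition~\ref{prop:path} gives $P=Q_{t^\star}$ with $t^\star=8r/(3(1-r^2))$, so $G(P)=-\frac12\log(1-r^2)$.

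Here $\delta_c=3r/8$ and $\operatorname{Var}_\rho c=9/32$. Since $C_\lambda\le\frac12t^2(\E_\rho c)^2$, the right side of \eqref{eq:kls} is at most $t\delta_c-\frac12t^2\operatorname{Var}_\rho c\le r^2/4$ for every $\lambda$.

\begin{center}
\begin{tabular}{lrrrr}
\toprule
$\sigma_{YZ}$ & $0.3$ & $0.5$ & $0.7$ & $0.9$\\
\midrule
Best gain $G(P)$ & $0.002$ & $0.059$ & $0.223$ & $0.695$\\
Ceiling $r^2/4$ on \eqref{eq:kls}, with $\lambda$ chosen knowing $P$ & $0.001$ & $0.028$ & $0.090$ & $0.188$\\
Theorem~\ref{thm:upper}(b), from $50$ records & $-0.026$ & $-0.004$ & $0.127$ & $0.567$\\
\bottomrule
\end{tabular}
\end{center}

At $\sigma_{YZ}=0.9$ the data-driven guarantee is three times this ceiling, and \eqref{eq:kls} evaluated at $t^\star$ is about $-15$. Under weak dependence, $50$ records guarantee only that little is lost.

\section{Conclusion}

For any integrable cost, a mixture of bridges attains the best gain on the path up to an error that depends only on that gain and on the number of complete records. The error is minimax optimal with the exact leading constant, and selecting one bridge cannot achieve it.

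\paragraph{Limitations.}
The guarantees are in expectation and concern logarithmic loss, not downstream $R^2$ or AUC. They assume that the bridges are computed exactly. The lower bounds are worst-case over designs and do not exclude faster rates for a fixed regular design. We do not claim that the dependence on $\varepsilon$ in Proposition~\ref{prop:plugin} is optimal.

\appendix
\section{Proofs}\label{app}

\subsection{Proposition~\ref{prop:path}}

We use the following result \citep[Theorems~2.1, 2.2 and 3.1]{csiszar}. Let $\mathcal E$ be the set of laws under which each member of a family of bounded measurable functions has a prescribed mean. Let $R$ be a law with $\KL(Q\|R)<\infty$ for some $Q\in\mathcal E$. Then $\KL(\cdot\|R)$ has a unique minimizer $Q^*$ in $\mathcal E$, and $\KL(Q\|Q^*)\le\KL(Q\|R)$ for all $Q\in\mathcal E$. Moreover $\log(dQ^*/dR)$ lies in the closed subspace of $L^1(Q^*)$ spanned by the family and the constants.

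\begin{proof}
(a) The case $t=0$ has $h_0=0$. For $t>0$, apply the result to $\mathcal E=\Pi$ and $dR\propto e^{-tc}dP_\rho$. Since $\E_\rho c<\infty$, we have $\KL(P_\rho\|R)<\infty$. So $Q_t$ exists, is unique, and satisfies $\KL(P_\rho\|Q_t)<\infty$. Hence $Q_t$ is equivalent to $P_\rho$, and $h_t:=\log q_t+tc$ lies in $L^1(P_\rho)$. Also, $h_t$ is a $P_\rho$-a.s.\ limit of bounded sums $f(x,y)+g(x,z)$.

Draw $X\sim P_X$, and given $X$ draw $Y,Y'\sim P_{Y|X}$ and $Z,Z'\sim P_{Z|X}$ independently. Each of the four triples below has law $P_\rho$, so passing to the limit gives
\[
h_t(X,Y,Z)=h_t(X,Y,Z')+h_t(X,Y',Z)-h_t(X,Y',Z')\quad\text{a.s.}
\]
Taking conditional expectations given $(X,Y,Z)$ shows that $h_t\in\mathcal H$.

A member of $\mathcal H$ has the same mean under all laws in $\Pi$. Thus $F(t)=\E_{Q_t}h_t=\E_\rho h_t$. For $h\in\mathcal H$,
\[
\E_\rho e^{h-tc}=\E_{Q_t}e^{h-h_t}\ge1+\E_\rho h-F(t),
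\]
with equality at $h=h_t$. This proves \eqref{eq:dual}. If $Q\in\Pi$ has density $e^{h-tc}$, then $\KL(Q\|Q_t)+\KL(Q_t\|Q)=(\E_Q-\E_{Q_t})(h-h_t)=0$, so $Q=Q_t$.

(b) All $\bar c(t)$ are finite because $F(t)\le t\,\E_\rho c$. By (a),
\[
\KL(Q_s\|Q_t)=F(s)-F(t)+(t-s)\bar c(s).
\]
Nonnegativity in both orders gives $(t-s)\bar c(t)\le F(t)-F(s)\le(t-s)\bar c(s)$ for $s<t$. So $\bar c$ is nonincreasing, $F(t)=\int_0^t\bar c$, and $\KL(Q_s\|Q_t)\le(t-s)\bar c(0)$. Pinsker's inequality gives continuity of $q_t$ in $L^1$.

By Fatou's lemma, $\bar c$ and $J$ are lower semicontinuous. Since $t\bar c(t)+J(t)=F(t)$ is continuous, both summands are continuous. Continuity of $\bar c$ at $0$ follows from lower semicontinuity and $\bar c(t)\le\bar c(0)$. Finally, $J(t)=\int_0^t(\bar c(s)-\bar c(t))\,ds$ is nondecreasing.
\end{proof}

\subsection{Theorem~\ref{thm:exact}}

\begin{lemma}\label{lem:level}
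Let $\mu\in[0,\infty)$ and suppose $G_\mu:=\sup_{t\ge0}\{F(t)-t\mu\}$ is finite. Then every number in $[0,G_\mu)$ is a value of $J$, and $J(t)<G_\mu$ implies $F(t)-t\mu\ge J(t)$.
\end{lemma}

\begin{proof}
Suppose $\bar c(t)\le\mu$. Since $Q_t$ is feasible in the definition of $F(s)$,
\[
F(s)-s\mu\le J(t)+s(\bar c(t)-\mu)\le J(t)\quad\text{for all }s\ge0,
\]
so $G_\mu\le J(t)$. Hence $J(t)<G_\mu$ forces $\bar c(t)>\mu$, and then $F(t)-t\mu=J(t)+t(\bar c(t)-\mu)\ge J(t)$.

As $J$ is continuous and $J(0)=0$, it remains to show that $\sup J\ge G_\mu$. We may assume $J(t)<G_\mu$ for all $t$. Then $\bar c-\mu$ is positive and nonincreasing, with integral $G_\mu<\infty$ over $[0,\infty)$. Therefore $t(\bar c(t)-\mu)\to0$, and $J(t)\to G_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
(a) We have $\E_P\log q_t=\E_Ph_t-t\,\E_Pc=F(t)-t\,\E_Pc$, possibly $-\infty$. By \eqref{eq:dual}, $\psi(t)=t\,\E_\rho c-F(t)$. This proves \eqref{eq:exact}. If $0<\E_\rho c^2<\infty$, then $a=\E_\rho e^{-tc}\in(0,1)$. Taking $h=-\log a$ and using $\phi(v)\le v^2/2$ for $v\ge0$,
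\[
\psi(t)\le t\,\E_\rho c+\log a<t\,\E_\rho c-(1-a)-\tfrac12(1-a)^2=\E_\rho\phi(tc)-C_\lambda\le Ct^2-C_\lambda.
\]

(b), (c) If $\E_Pc=\infty$, then $G(P)=0$ and both claims are immediate. Otherwise $\Delta_P(Q_t)=\int_0^t(\bar c(s)-\E_Pc)\,ds$. The integrand is continuous and nonincreasing and starts at $\delta_c$, which gives (b). Part (c) is Lemma~\ref{lem:level} with $\mu=\E_Pc$.
\end{proof}

\subsection{Theorem~\ref{thm:upper}}

\begin{proof}
Put $a=(m+1)\gamma$. We may assume $w(a)>0$. Theorem~\ref{thm:exact}(c) and $\tau(0)=0$ give
\begin{equation}\label{eq:repaid}
(m+1)\,\E_P\log q_{\tau(s)}\ge s\qquad\text{for }s\in\{0\}\cup(0,a).
\end{equation}
The rest of the proof uses only \eqref{eq:repaid} and $\KL(P\|P_\rho)<\infty$.

Let $W_{m+1}$ be a further independent record, and set $\Lambda_k=\int\prod_{i\le k}q_t(W_i)\,\pi(dt)$. This is a probability density with respect to $P_\rho^{\otimes k}$, so $\E\log\Lambda_k\le k\,\KL(P\|P_\rho)$. Also $\Lambda_k\ge w(0)>0$. Thus $\log\Lambda_k$ is integrable. The density of $\int Q_t\,\pi_k(dt)$ at $W_{k+1}$ is $\Lambda_{k+1}/\Lambda_k$, and $W_{k+1}$ is independent of $\pi_k$. By concavity of the logarithm,
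\begin{equation}\label{eq:telescope}
(m+1)\,\E\,\Delta_P(\hat Q)\ge\sum_{k=0}^m\E\log\frac{\Lambda_{k+1}}{\Lambda_k}=\E\log\Lambda_{m+1}.
\end{equation}

Let $\nu$ be the probability measure with an atom $e^{-a}$ at zero and density $e^{s-a}$ on $(0,a)$. Since $w$ is nonincreasing, the prior on levels dominates $w(a)e^{a-s}\nu(ds)$. Jensen's inequality gives
\[
\log\Lambda_{m+1}\ge\log w(a)+a+\int\Big(\sum_{i=1}^{m+1}\log q_{\tau(s)}(W_i)-s\Big)\nu(ds).
\]
For any density $q$, the Donsker--Varadhan inequality gives $\E_P(\log q)_+\le\KL(P\|P_\rho)+\log2$. Together with \eqref{eq:repaid}, this bounds $\E_P|\log q_{\tau(s)}|$ uniformly for $\nu$-almost all $s$, so Fubini's theorem applies. By \eqref{eq:repaid} the integral has nonnegative expectation. Hence $\E\log\Lambda_{m+1}\ge a+\log w(a)$, and \eqref{eq:telescope} gives \eqref{eq:master}.

For (a), take $\gamma=G(P)$. For (b), take $\gamma=G(P)$ and $\gamma=0$, and use $\log(1+1/e)<1/3$.
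\end{proof}

\subsection{Theorem~\ref{thm:minimax}}

Write $H$ for Shannon entropy, $I$ for mutual information and $h_2$ for binary entropy. We use two standard facts. First, suppose $\theta$ has a prior and the records are drawn from $P_\theta$. The posterior predictive law minimizes the Bayes risk, so every estimator satisfies
\begin{equation}\label{eq:bayes}
\E\,\KL(P_\theta\|\check Q)\ge I(\theta;W_{m+1}\mid W_1,\dots,W_m).
\end{equation}
Second, if $\theta$ takes $N$ values and $\Pr(V\ne V')\le\eta\le1/2$, then
\begin{equation}\label{eq:cont}
|H(\theta\mid V)-H(\theta\mid V')|\le h_2(\eta)+\eta\log N.
\end{equation}
Indeed, with $E=\mathbf 1\{V\ne V'\}$ we have $H(\theta\mid V)\le H(E)+H(\theta\mid V,E)$ and $H(\theta\mid V,E)\le\eta\log N+H(\theta\mid V',E)\le\eta\log N+H(\theta\mid V')$.

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}(a). For the lower bound, fix an integer $K\ge64$ and set
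\[
N=2^K,\qquad n=K^3,\qquad L=n^2,\qquad\beta=1+L^{n+1},\qquad M=\sum_{i=1}^N\beta^{N-i}.
\]
Since $M\le\beta^N\le L^{N(n+2)}$ and $9\log K\le K$,
\begin{equation}\label{eq:size}
\log(nM)\le3Nn\log n\le K^42^K.
\end{equation}
Identify $\{1,\dots,N\}$ with $\mathbb F_2^K$ by any bijection, and write $\langle x,i\rangle\in\{0,1\}$ for the inner product modulo $2$. Partition $\mathbb Z_M$ into sets $A_1,\dots,A_N$ with $|A_i|=\beta^{N-i}$.

\medskip\noindent\emph{Step 1: a path through all parities.}
Let $y=(v,\xi)$ and $z=(v',\xi')$ have uniform marginals on $\mathbb Z_n\times\mathbb Z_M$. Represent $v,v'$ in $\{0,\dots,n-1\}$. Call $v'-v\bmod n$ the \emph{shift} and $v=n-1$ the \emph{hub}. For $x\in\mathbb F_2^K$ and $T>1$, define
\[
c_x(y,z)=\begin{cases}
0&\text{if $v$ is not the hub and the shift is $0$ or $1$},\\
T^{-i}&\text{if $v$ is the hub, $\xi'-\xi\in A_i$ and the shift is $\langle x,i\rangle$},\\
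1&\text{otherwise}.
\end{cases}
\]
Let $t_j=T^{j-1/2}$, and let $Q_{j,x}$ be the bridge for $c_x$ at $t_j$. Let $S_{j,x}$ be the following law: $y$ is uniform, the shift is $b=\langle x,j\rangle$, and given $y$ the difference $\xi'-\xi$ is uniform on $A_j$ at the hub and uniform on $\mathbb Z_M$ elsewhere. Both marginals of $S_{j,x}$ are uniform. We claim that, for large $T$,
\begin{equation}\label{eq:close}
\TV(S_{j,x},Q_{j,x})\le1/n\qquad\text{for all }j,x.
\end{equation}

Let $R$ be the law under which $y$ is uniform and
\[
R(z\mid y)\propto L^{(2b-1)v'}e^{-t_jc_x(y,z)}.
\]
Its density has the form $e^{h-t_jc_x}$ with $h\in\mathcal H$. By \eqref{eq:dual}, $\E_\rho h\le F(t_j)$. So under $S_{j,x}$ the gain of $R$ is at most that of $Q_{j,x}$, which means
\[
\KL(S_{j,x}\|Q_{j,x})\le\KL(S_{j,x}\|R).
\]
As $T\to\infty$, the factor $e^{-t_jc_x}$ tends to $1$ on pairs of cost $0$ or of cost $T^{-i}$ with $i\ge j$. It tends to $0$ on all other pairs. Consider the limit of $R(\cdot\mid y)$. Away from the hub, shift $b$ has probability $L/(L+1)$ and $\xi'$ is uniform. At the hub, the pairs of class $j$ have equal weights, and the total weight of the classes $i>j$ relative to class $j$ is at most
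\[
L^n\sum_{i>j}\beta^{j-i}\le\frac{L^n}{\beta-1}=\frac1L.
\]
So the limit of $R$ dominates $\frac L{L+1}S_{j,x}$, and $\lim_{T\to\infty}\KL(S_{j,x}\|R)\le\log(1+1/L)<1/n^2$. There are finitely many pairs $(j,x)$, so Pinsker's inequality gives \eqref{eq:close}. Fix such a $T$.

\medskip\noindent\emph{Step 2: the design.}
Let $0<p\le(1-2K^{-1/3})/(m+1)$. A record consists of $K$ blocks $(x_l,y_l,z_l)$. The $x_l$ are independent. With probability $p$ a block is \emph{active} and $x_l$ is uniform on $\mathbb F_2^K$. Otherwise $x_l=*$, and we set $c_*=0$. Each of $Y=(y_l)_l$ and $Z=(z_l)_l$ is uniform and independent of $X=(x_l)_l$. The cost is $\sum_lc_{x_l}(y_l,z_l)$. Dividing it by $K$ would put it in $[0,1]$ and only reparametrize the path.

Let $P_j$ be the bridge of this design at $t_j$. By the characterization in Proposition~\ref{prop:path}(a), its blocks are independent and identically distributed. In an active block $(y_l,z_l)\sim Q_{j,x_l}$, and in an inactive block $y_l$ and $z_l$ are independent. Mutual information is at most the logarithm of the alphabet size, so \eqref{eq:size} gives
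\begin{equation}\label{eq:budget}
G(P_j)=\KL(P_j\|P_\rho)\le Kp\log(nM)\le pK^52^K.
\end{equation}
As $P_j$ is a bridge, the regret of any law $Q$ under $P_j$ is $\KL(P_j\|Q)$.

\medskip\noindent\emph{Step 3: the information in a new record.}
Let $\theta$ be uniform on $\mathbb F_2^K$. Let $H_k$ be the entropy of $\theta$ given $k$ active blocks drawn under $P_\theta$, and put $d_k=H_k-H_{k+1}\ge0$.

Define an \emph{ideal} block by taking $x$ uniform and $(y,z)$ from $S_{\theta,x}$ conditioned to avoid the hub. By \eqref{eq:close}, for every $\theta$ its law is within $2/n$ of that of an active block in total variation. An ideal block consists of $(x,\langle x,\theta\rangle)$ and independent noise. So the entropy $H'_k$ of $\theta$ given $k$ ideal blocks is $\E[K-\operatorname{rank}(x_1,\dots,x_k)]\log2$, and
\[
H'_k-H'_{k+1}=\Pr\big(x_{k+1}\notin\operatorname{span}(x_1,\dots,x_k)\big)\log2\ge(1-2^{k-K})\log2.
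\]
Given $\theta$, up to $K$ active blocks can be coupled with ideal ones so that they differ with probability at most $2K/n=2/K^2$. With $\epsilon_K=h_2(2/K^2)+2(\log2)/K$, \eqref{eq:cont} yields
\begin{equation}\label{eq:dk}
d_k\ge(1-2^{k-K})\log2-2\epsilon_K\qquad(0\le k\le K-1).
\end{equation}

Let $N_r\sim\operatorname{Bin}(r,p)$ count the active blocks among the first $r$ blocks of $W_1,\dots,W_{m+1}$. The activity pattern is independent of $\theta$, and inactive blocks carry no information about $\theta$. The chain rule therefore gives
\[
I(\theta;W_{m+1}\mid W_1,\dots,W_m)=\sum_{r=mK}^{(m+1)K-1}p\,\E\,d_{N_r}.
\]
For these $r$, the mean of $N_r$ is at most $K-2K^{2/3}$ and its variance is at most $K$. By Chebyshev's inequality, $N_r\le K-K^{2/3}$ with probability at least $1-K^{-1/3}$. Combining this with \eqref{eq:bayes}, \eqref{eq:budget} and \eqref{eq:dk}, we obtain
\begin{equation}\label{eq:lower}
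\mathfrak R_m(B)\ge(1-\zeta_K)\,pK\log2\qquad\text{whenever }pK^52^K\le B,
\end{equation}
where $\zeta_K\to0$ depends only on $K$.

\medskip\noindent\emph{Step 4: choice of parameters.}
Fix $K_0\ge64$ such that $\zeta_K\le1/2$ for all $K\ge K_0$. Put $u_0=K_0^52^{K_0}$ and $u=(m+1)B$.

If $u\ge u_0$, take the largest $K$ with $K^52^K\le u$, and $p=(1-2K^{-1/3})/(m+1)$. Then $\log(1+u)=K\log2+O(\log K)$. By \eqref{eq:lower}, $\mathfrak R_m(B)/r_m(B)$ is bounded below by a positive universal constant, and it tends to $1$ as $u\to\infty$, uniformly in $m$.

If $u<u_0$, take $K=K_0$ and $p=B/(2u_0)$. This is allowed because $1-2K_0^{-1/3}\ge1/2$. Then \eqref{eq:lower} gives $\mathfrak R_m(B)\ge BK_0(\log2)/(4u_0)$, and $B\ge r_m(B)$. This proves the existence of $\kappa$. So far all designs are finite and all populations are bridges.

\medskip\noindent\emph{Step 5: the limit $u\to0$.}
Here and in the next proof we use \emph{difference designs}. In these, $X\sim\operatorname{Bernoulli}(p)$, each of $Y,Z$ is uniform on a group ($\mathbb R/\mathbb Z$ or $\mathbb Z_N$) and independent of $X$, and $c=x\,k(z-y)$. By Proposition~\ref{prop:path}(a), $q_t=1$ on $\{x=0\}$, and
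\begin{equation}\label{eq:diff}
q_t=\frac{e^{-tk(z-y)}}{\int e^{-tk}}\ \text{ on }\{x=1\},\qquad F(t)=-p\log\int e^{-tk},
\end{equation}
where the integrals are against the uniform law.

Let $u<1$, $b=\sqrt u$ and $p=b/(m+1)$, so that $pb=B$. Take $A\subset\mathbb R/\mathbb Z$ of measure $a=e^{-b}$, and $k=\mathbf 1_{A^c}$. Let $P_1$ and $P_0$ agree with $P_\rho$ on $\{X=0\}$. On $\{X=1\}$, let $Z-Y$ be independent of $Y$ and uniform on $A$ under $P_1$, and on $A^c$ under $P_0$. Then $G(P_1)=B$ and $G(P_0)=0$.

Give $P_1$ and $P_0$ prior weights $a$ and $1-a$. Their mixture is $P_\rho$, so the average gain of any fixed law is $\E_\rho\log q\le0$. On the event that all $X_i=0$, the two sampling laws coincide, so this event contributes at most $0$ to the average gain of any estimator. Its complement has probability at most $mp\le b$ under each law. There the gain is at most $\KL(P_i\|P_\rho)$, whose prior average is $p\,h_2(a)\le pb\log(e/b)$. Hence
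\[
\mathfrak R_m(B)\ge B\big(e^{-b}-b\log(e/b)\big).
\]
Since $r_m(B)\le B$, the ratio tends to $1$ as $u\to0$.
\end{proof}

\subsection{Proposition~\ref{prop:limits}}

\begin{proof}
In both cases the estimator $P_\rho$ has regret at most $B$. For the lower bounds we use difference designs.

(a) Let $p$ be small. On $\mathbb R/\mathbb Z$, let $k=0$ on a set of measure $e^{-B/p}<1/2$, $k=T$ on a set of measure $1/2$, and $k=1$ elsewhere. Choose $T$ so that $pT/2-B\ge B/p$. By \eqref{eq:diff}, $F(t)\le\min\{B,\,p(t+\log2)\}$ and $J(t)\uparrow B$. Choose $s$ with $J(s)\ge B-p$, and consider $P_1=Q_s$ and $P_0=Q_0$. Then $G(P_1)=J(s)\le B$ and $G(P_0)=0$.

The regret of a bridge is always nonnegative. By \eqref{eq:exact}, a choice $t\le1$ has regret at least $B-3p$ under $P_1$. A choice $t>1$ has regret at least $pT/2-B\ge B/p$ under $P_0$. Let $\alpha$ be the probability that all $X_i=0$ and $\hat t>1$. It is the same under both laws. If $\alpha\ge p$, the expected regret under $P_0$ is at least $B$. Otherwise the expected regret under $P_1$ is at least $(1-mp-p)(B-3p)$. Let $p\to0$.

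(b) Use the group $\mathbb Z_N$ with $N$ large, and $p=B/\log N$. Write $d=z-y\in\{0,\dots,N-1\}$, and take $c_1=x(d/N)^2$ and $c_2=x(1-d/N)^2$. For $\alpha=j/N$ with $0\le j<N$,
\[
(1-\alpha)c_1+\alpha c_2=x\big[(d/N-\alpha)^2+\alpha(1-\alpha)\big].
\]
By \eqref{eq:diff}, as $t\to\infty$ the bridges for this cost converge to the law $P_j\in\Pi$ that has $Z-Y=j$ on $\{X=1\}$ and agrees with $P_\rho$ on $\{X=0\}$. The spaces are finite, so $G(P_j)=\KL(P_j\|P_\rho)=p\log N=B$, and the regret of $Q$ is $\KL(P_j\|Q)$. A record reveals $j$ if $X=1$ and nothing otherwise. With $j$ uniform, \eqref{eq:bayes} bounds the regret below by $(1-p)^mp\log N=(1-p)^mB$. Let $N\to\infty$.
\end{proof}

\subsection{Proposition~\ref{prop:plugin}}

\begin{proof}
Tildes denote objects of the estimated design. Since $P\ll\tilde P_\rho$, statements that hold $\tilde P_\rho$-a.s.\ also hold $P$-a.s. Write $\log\tilde q_t=f(x,y)+g(x,z)-tc$. The marginal constraints read
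\[
e^{-f(x,y)}=\int e^{g-tc}\,d\tilde P_{Z|X=x},\qquad e^{-g(x,z)}=\int e^{f-tc}\,d\tilde P_{Y|X=x}.
\]
By moving a function of $x$ between $f$ and $g$, we may assume $\int e^g\,d\tilde P_{Z|X=x}=1$. Then $0\le f\le t$ and $|g|\le t$. The mean of $f+g$ under the estimated marginals is $\tilde F(t)$, so
\begin{equation}\label{eq:plug}
\E_P\log\tilde q_t\ge\tilde F(t)-t\mu,\qquad\mu:=\E_Pc+3\varepsilon.
\end{equation}

We next compare $\tilde F$ with $F$, using the shadow construction of \citet{eckstein}. Let $\tilde F_x=\E_{\tilde Q_t}[\log\tilde q_t+tc\mid X=x]\ge0$. The integrand is $f+g$, so this conditional mean can equally be taken under $\tilde P_\rho$. Jensen's inequality then gives $\tilde F_x\le t$. Hence $\E_{P_X}\tilde F_X\le\tilde F(t)+t\varepsilon$.

Draw $X\sim P_X$ and $(\tilde Y,\tilde Z)\sim\tilde Q_t(\cdot\mid X)$. Pass $\tilde Y$ through the kernel of a maximal coupling of $\tilde P_{Y|X}$ with $P_{Y|X}$ to obtain $Y$. Independently, do the same with $\tilde Z$ to obtain $Z$. The law $Q$ of $(X,Y,Z)$ lies in $\Pi$. We have $\Pr(Y\ne\tilde Y)=\TV(P_{X,Y},P_X\tilde P_{Y|X})\le2\varepsilon$, and likewise for $Z$. The product kernel maps $\tilde P_\rho(\cdot\mid x)$ to $P_\rho(\cdot\mid x)$, so data processing gives
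\[
F(t)\le t\,\E_Qc+\KL(Q\|P_\rho)\le\E_{P_X}\tilde F_X+4t\varepsilon\le\tilde F(t)+5t\varepsilon.
\]
Together with \eqref{eq:plug}, this shows that
\[
\gamma\le\sup_{t\ge0}\{F(t)-t(\E_Pc+8\varepsilon)\}\le\sup_{t\ge0}\{\tilde F(t)-t\mu\}\le\KL(P\|\tilde P_\rho)<\infty.
\]
Lemma~\ref{lem:level}, applied to the estimated design, and \eqref{eq:plug} now give \eqref{eq:repaid} for the densities $\tilde q_t$. The proof of Theorem~\ref{thm:upper} then applies with $\tilde P_\rho$ in place of $P_\rho$.
\end{proof}

\end{document}
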